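# A Folk Theorem for Two Rational Learners with a Fixed Grain of Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players with a common discount factor repeat a bimatrix game in which neither can guarantee his highest payoff. Each best responds to a private belief, and player $i$'s forecast of the play gives weight at least $\alpha_i\in(0,1)$ to the truth. We determine the limit, as the players become patient, of the set of true payoffs that such beliefs can produce. It is the payoff set of a complete information problem in which player $i$ may be subsidized not to deviate. The subsidy is not counted in his payoff, and its undiscounted total is at most $(M_i-v_i)\ln(1/\alpha_i)$, where $M_i$ is his highest payoff and $v_i$ his minmax payoff.

If the grain of truth is required of the opponent's entire strategy, the same efficient frontier is attained. The whole limit is then the same provided each player's favorite outcome gives the other at most his minmax payoff. With identical interests, some payoffs can cease to be attainable.

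## 1. Introduction

The folk theorem describes what two patient players can earn when each knows the other's strategy: the feasible payoffs that give both at least their minmax levels (Fudenberg and Maskin (1986), Sorin (1986)). Kalai and Lehrer (1990, 1993) replaced this knowledge by a grain of truth. If each player best responds to a belief that puts some weight $\alpha>0$ on the truth, then play is eventually close to that of an approximate Nash equilibrium.

That conclusion concerns the tail of the play, and it is the same for every positive $\alpha$. Discounted payoffs, however, may be decided before the tail is reached. This raises a question about the number $\alpha$ itself. What do rational learners really earn when their grains of truth have a given size?

We answer this question for two equally patient players, neither of whom can guarantee his highest payoff. We fix the grains, range over all beliefs and all best responses, and let the discount factor tend to one. When the grain refers to the forecast of play, we show that:

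(i) the set of true payoffs converges;

(ii) its limit is obtained from the folk theorem by giving player $i$ a subsidy fund of size $(M_i-v_i)\ln(1/\alpha_i)$, which counts for his incentives but not for his payoff, and which earns no interest.

Kalai and Lehrer's 1990 paper requires more, namely a grain of the opponent's whole strategy. A player then gives weight to the opponent's true reactions to deviations, including a deviation that mimics what the opponent hopes to see. We show that this leaves the efficient frontier unchanged. It leaves the entire limit unchanged when each player's favorite outcome gives the other at most his minmax payoff, as in the prisoner's dilemma and in zero-sum games. With identical interests it can reduce the worst loss from order $1-\alpha$ to at most order $(1-\alpha)^2$. We do not determine the full limit under this stronger assumption for all games.

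Work on the Kalai–Lehrer model has mostly studied convergence, for example its speed (Sandroni and Smorodinsky (1999)) and its exactness (Levy (2015)). The quantity $\ln(1/\alpha)$ is familiar from bounds on the number of surprises in reputation models; see Fudenberg and Levine (1989), Cripps, Schmidt and Thomas (1996), Sorin (1999) and Gossner (2011). The payoff bounds in those papers make one player much more patient than the other.

With equal patience, Cripps and Thomas (2003) prove a folk theorem for a small amount of one-sided incomplete information. The results closest to ours are those of Pęski (2008, 2014), who characterizes limit equilibrium payoffs in broad classes of games with a given finite set of types. There each type's payoff is averaged over the opponent's types. We study the payoff against the true opponent, over all possible beliefs. Our construction borrows from reputational wars of attrition (Kreps and Wilson (1982), Abreu and Gul (2000)) the hazard rate that just keeps a player waiting. Our dual program uses cumulative multipliers, as in Marcet and Marimon (2019).

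A special case explains the formula. Take the prisoner's dilemma in which mutual cooperation pays 3, mutual defection pays 1, and a lone defector gets 4 and leaves 0 to the other. Measure time so that the discount rate is one. Player one cooperates with a defector and earns 0, although he could secure 1. He does so because he believes that, at rate $\rho$, player two will give in and let him collect 4 forever. Waiting is worth $4\rho/(1+\rho)$, so $\rho=1/3$ suffices.

Player two never gives in. At time $T$ the players switch to mutual defection. The belief gave probability $e^{-T/3}$ to these events, so it contains a grain $\alpha$ as long as $e^{-T}\ge\alpha^3$. Player one's true payoff can therefore be $\alpha^3$. With even odds on the truth, he gets $1/8$ where he could have guaranteed 1.

The main difficulty is to show that nothing else is possible. When the opponent randomizes, a player can be wrong about many small bets while spending very little of his grain. A martingale argument controls these bets, but it yields only a credit line that can be repaid and drawn again. A geometric argument in the plane then shows that, with two players, drawing on it again adds no payoffs.

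## 2. The Model and Assumptions

### 2.1 The Repeated Game

The stage game has finite action sets $\Sigma_1,\Sigma_2$ and payoff functions $u=(u_1,u_2)$ on $\Sigma=\Sigma_1\times\Sigma_2$. It is repeated with perfect monitoring. Strategies are behavior strategies, and a mixture of strategies is identified with an equivalent behavior strategy. The pair $(f,g)$ induces a distribution $\mu_{f,g}$ on paths. The opponent of player $i$ is called $j$.

### 2.2 The Payoffs

With the common discount factor $\lambda$, payoffs are
$$U(f,g)=(1-\lambda)\sum_{t\ge0}\lambda^tE_{f,g}\,u(a^t).$$
Let $F$ be the convex hull of $u(\Sigma)$. Let $m_i$, $M_i$ and $v_i$ be player $i$'s lowest, highest and mixed minmax payoffs.

**Throughout the paper we assume $M_i>v_i$ for both players.** In particular, each player has at least two actions.

A *favorite* of player $i$ is an action pair $\bar a^i$ with $u_i(\bar a^i)=M_i$. Favorites are *opposed* if they can be chosen so that $u_i(\bar a^j)\le v_i$ for both $i$.

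### 2.3 Behavior Assumptions

Fix $\alpha_1,\alpha_2\in(0,1)$. Player one's strategy $f$ is a best response to a belief $\tilde g$, and player two's strategy $g$ is a best response to a belief $\tilde f$. We consider two ways in which these beliefs may contain the truth.

**Grains of the play:** $\mu_{f,\tilde g}\ge\alpha_1\mu_{f,g}$ and $\mu_{\tilde f,g}\ge\alpha_2\mu_{f,g}$.

**Grains of the strategies:** for some strategies $\hat g$ and $\hat f$, the belief $\tilde g$ is the mixture $\alpha_1g+(1-\alpha_1)\hat g$ and the belief $\tilde f$ is the mixture $\alpha_2f+(1-\alpha_2)\hat f$.

The second is the assumption of Kalai and Lehrer (1990), with the weights specified. The first places the condition on distributions of play, as their 1993 paper does.

Let $L_\lambda$ be the set of true payoffs $U(f,g)$ that can arise with grains of the play. Let $L^*_\lambda$ be the corresponding set for grains of the strategies. Then $L_\lambda^*\subseteq L_\lambda$, and both sets contain all Nash equilibrium payoffs.

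### 2.4 Subsidized Plans

The limit will be described without reference to beliefs. Time is now continuous, and period $n$ corresponds to time $n\ln(1/\lambda)$.

**Definition:** A *plan* is a pair of step functions $x:[0,\infty)\to F$ and $s:[0,\infty)\to\mathbb R_+^2$, with finitely many steps and with $s=0$ on the last step. Its *payoff* is $\int_0^\infty e^{-t}x(t)\,dt$. Its *cost* for player $i$ is $\int_0^\infty s_i(t)\,dt$. It is *admissible* if
$$W(t):=\int_t^\infty e^{t-r}\big(x(r)+s(r)\big)\,dr\ \ge\ (v_1,v_2)\quad\text{for all }t.$$

Thus $x$ is what the players earn, and $s$ is a subsidy that keeps them from leaving. Since $W'=W-x-s$ between jumps, for every $T$ we have
$$W(0)-W(T)+\int_0^T(W-x)\,dt=\int_0^Ts\,dt. \tag{1}$$

**Definition:** Put $b_i=(M_i-v_i)\ln(1/\alpha_i)$. The set $S$ is the closure of the set of payoffs of admissible plans whose cost for each player $i$ is at most $b_i$.

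An average of admissible plans is admissible, so $S$ is compact and convex. The constant plan at a stage game equilibrium payoff is admissible and costs nothing.

All these notions commute with positive affine changes of a player's payoffs. In the proofs we therefore normalize
$$v_i=0,\qquad M_i=1,\qquad b_i=\ln(1/\alpha_i).$$

## 3. Statement of the Main Results

**Theorem 1:** For every $\varepsilon>0$ there is $\lambda_0<1$ such that, for all $\lambda>\lambda_0$, every point of $L_\lambda$ lies within $\varepsilon$ of $S$.

No restriction is placed on the randomizations or on the complexity of the beliefs. The theorem applies in particular to $L_\lambda^*$.

**Theorem 2:** Let $w\in S$. As $\lambda\to1$:

(a) the distance from $w$ to $L_\lambda$ tends to zero;

(b) if favorites are opposed, the distance from $w$ to $L^*_\lambda$ tends to zero;

(c) if $w$ is Pareto efficient in $S$, the distance from $w$ to $L^*_\lambda$ tends to zero, whether or not favorites are opposed.

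Since $S$ is compact, the two theorems say that $L_\lambda\to S$ in the Hausdorff metric, and that $L^*_\lambda\to S$ when favorites are opposed.

The first consequence is a formula for how much a patient learner can lose.

**Corollary 1:** Suppose $m_i<v_i$. Every $w\in S$ satisfies
$$w_i\ \ge\ m_i+(v_i-m_i)\,\alpha_i^{(M_i-v_i)/(v_i-m_i)} .$$
The bound is attained if some action pair gives $m_i$ to player $i$ and at least $v_j$ to player $j$.

**Proof:** Take an admissible plan with costs at most $b$, and let $w(t)=\int_t^\infty e^{t-r}x(r)\,dr$. We have $W_i(T)-w_i(T)\le\int_T^\infty s_i$. Together with (1) and $W\ge0$, this gives $\int_0^Tx_i+w_i(T)\ge-b_i$. Hence
$$w_i(0)=e^{-T}\Big(\int_0^Tx_i+w_i(T)\Big)+\int_0^T(e^{-t}-e^{-T})x_i\ \ge\ -b_ie^{-T}+m_i(1-e^{-T}-Te^{-T}).$$
At $T=b_i/|m_i|$ the right side is $m_i(1-e^{-T})$, which is the stated bound.

To attain it, play the given action pair until $T$, with subsidy $|m_i|$ to player $i$. Then continue with a point $y\in F$ having $y_i=0\le y_j$. Such a point lies between the payoff of that pair and a stage game equilibrium payoff. //

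**Example 1:** In the prisoner's dilemma of the introduction, both $L_\lambda$ and $L_\lambda^*$ converge to
$$\{w\in F:\ w_1\ge\alpha_1^3,\ w_2\ge\alpha_2^3\}.$$
One inclusion is Corollary 1. For the other, constant plans give all feasible points with $w\ge(1,1)$. A feasible point with $w_1<1$ has the form $(1-w_1)(0,4)+w_1(1,y_2)$, where $1\le y_2\le11/3$. It is reached by playing $(0,4)$ until time $\ln(1/w_1)$ and $(1,y_2)$ afterwards. The cost is $\ln(1/w_1)$, and $b_1=3\ln(1/\alpha_1)$. The case $w_2<1$ is symmetric.

**Example 2:** In matching pennies with payoffs $\pm1$, Corollary 1 and convexity show that player one's limit payoffs form the interval $[-(1-\alpha_1),\,1-\alpha_2]$.

The results also apply to incomplete information. Suppose that finitely many types are drawn from a common prior, and that each type knows his own payoff matrix. Consider a pair of types with payoffs $(u_1,u_2)$, in which player $i$'s type gives conditional probability at least $\alpha_i$ to the other.

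**Corollary 2:** As $\lambda\to1$, the payoffs that this pair earns against each other in Harsanyi–Nash equilibrium approach $S$, uniformly over all such type spaces and equilibria. If favorites are opposed, every point of $S$ is approached with two independent types per player.

**Proof:** The two types best respond to beliefs with grains of the strategies, so Theorem 1 applies. Conversely, given $f,g,\hat f,\hat g$ as in Section 2.3, let $\hat f$ and $\hat g$ be played by types with constant payoffs, having probabilities $1-\alpha_2$ and $1-\alpha_1$. This is an equilibrium, so Theorem 2(b) applies. //

## 4. Proof of Theorem 1

Write $\delta=1-\lambda$ and assume $\lambda\ge1/2$. Put $A=\max_i(1-m_i)\ge1$ and $K=2A^2$. Fix a pair $(f,g)$ supported by beliefs with grains of the play. Define
$$z^t=E_{f,g}\,u(a^t)+K\delta\,(1,1).$$

The first lemma contains everything we use about Bayesian updating.

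**Lemma 1:** Let $0\le\pi^0\le\pi^1\le\cdots$ be a bounded sequence. Put $q^t=\lambda^t\pi^t$ and $q^{-1}=0$. Then, for each player $i$,
$$\sum_{t\ge0}\delta\lambda^t\pi^tz_i^t\ \ge\ -b_i\sum_{t\ge0}(q^t-q^{t-1})^+ .$$

**Proof:** We drop the index $i$. Let $\mu$ be the true distribution of play, and let $\nu\ge\alpha\mu$ be the player's forecast.

For a history $h$ with $\nu(h)>0$, let $V(h)\le1$ be his continuation payoff under $\nu$. He is best responding, and he could switch to repeating his maxmin mixed action. So $V(h)\ge0$.

For histories with $\mu(h)>0$, define
$$Z(h)=\frac{\nu(h)}{\alpha\mu(h)},\qquad R(h)=Z(h)\big(1-V(h)\big).$$
Then $R\ge0$ and $Z\ge\max(1,R)$. Viewed as a random variable at date $t$ under $\mu$, $Z_t$ has mean at most $1/\alpha$.

Let $c(a)=1-u(a)\in[0,A]$. We have
$$1-V(h)=\sum_a\nu(a\mid h)\big[\delta c(a)+\lambda(1-V(ha))\big].$$
All terms are nonnegative, so we may drop those with $\mu(ha)=0$. For the others, $Z(h)\nu(a\mid h)=\mu(a\mid h)Z(ha)$. Write $\zeta=\max(1,R_{t+1})$ and $D=\delta\,(c(a^t)\zeta-R_{t+1})$, and let $E_t$ denote conditional expectation under $\mu$. We obtain
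$$R_t\ \ge\ E_t\big[\delta c(a^t)\zeta+\lambda R_{t+1}\big]=E_t[R_{t+1}+D]. \tag{2}$$

Define $\varphi(r)=r-1$ on $[0,1]$ and $\varphi(r)=\ln r$ on $[1,\infty)$. This function is increasing and concave, with $\varphi'(r)=1/\max(1,r)$.

Both $R_{t+1}$ and $R_{t+1}+D$ are at least $\lambda R_{t+1}$. Between these two points, therefore, $\varphi'$ has Lipschitz constant at most $4/\zeta^2$. Also $|D|\le\delta A\zeta$. Thus
$$\varphi(R_{t+1}+D)\ \ge\ \varphi(R_{t+1})+\delta\big(c(a^t)-\min(1,R_{t+1})\big)-K\delta^2. \tag{3}$$

Put $X_t=-\varphi(R_t)$, and note that $\min(1,R_t)=1-X_t^+$. Apply $\varphi$ to (2), and use Jensen's inequality and (3). This gives
$$\delta\big(E_tu(a^t)+K\delta\big)\ \ge\ X_t-E_tX_{t+1}+\delta E_tX_{t+1}^+ .$$
Let $\xi_t=EX_t$. Taking expectations and using convexity of the positive part,
$$\delta z^t\ \ge\ \xi_t-\xi_{t+1}+\delta\,\xi_{t+1}^+ . \tag{4}$$
Moreover $\xi_t\le1$ and
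$$\xi_t\ge-E\ln Z_t\ge-\ln EZ_t\ge-b .$$

Multiply (4) by $q^t$ and sum. All series converge absolutely, and we get
$$\sum_t\delta q^tz^t\ \ge\ \sum_t\big[(q^t-q^{t-1})\xi_t+\delta q^{t-1}\xi_t^+\big].$$
If $\xi_t\ge0$, the bracket equals $(q^t-\lambda q^{t-1})\xi_t$, which is nonnegative because $\pi$ is nondecreasing. If $\xi_t<0$, the bracket is at least $-b\,(q^t-q^{t-1})^+$. //

Lemma 1 charges $b_i$ for every rise of the weights $q$, whereas a subsidy fund is charged only for their maximum. We will show that the relevant weights have a single peak, so that the two charges agree.

Fix $\theta\in\mathbb R^2$. Let $N=\lceil\delta^{-3/2}\rceil$. Put $p_t=\delta\lambda^t$ for $t<N$, and $p_N=\lambda^N$.

Let $F_\varepsilon$ be the closed $\varepsilon$-neighborhood of $F$. Its support function is
$$H(d)=\max_{x\in F}d\cdot x+\varepsilon|d| .$$
Choose $\varepsilon\in[2K\delta,3K\delta]$ so that $H(0,-1)\ne0$, $H(-1,0)\ne0$, and the origin is not on the boundary of $F_\varepsilon$. This excludes at most three values of $\varepsilon$. Three facts will be used.

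- Every $z^t$ lies in $F_\varepsilon$.
- $F_\varepsilon$ contains a strictly positive point. Hence $H(d)>0$ for all nonzero $d\ge0$.
- Because of the term $\varepsilon|d|$, the function $H$ is affine on a nondegenerate segment only if the segment lies on a ray from the origin.

Consider the following program, with variables $x^t\in F_\varepsilon$ and $s^t\in\mathbb R^2_+$ for $0\le t\le N$:
$$\max\ \sum_tp_t\,\theta\cdot x^t\quad\text{subject to}\quad\sum_{l\ge t}p_l(x^l+s^l)\ge0\ \text{ for all }t,\qquad\sum_tp_t\lambda^{-t}s^t\le b. \tag{P}$$
Its feasible set is compact. A constant strictly positive $x$, with $s=0$, satisfies the displayed constraints strictly. So Lagrange duality holds and the dual minimum is attained (Rockafellar (1970), Section 28).

Let $k_i$ be the multiplier of player $i$'s budget. Let $\pi_i^t$ be the sum of the multipliers of his other constraints at dates $0,\dots,t$. The coefficient of $s_i^t$ in the Lagrangian is $p_t(\pi_i^t-k_i\lambda^{-t})$. The value $P$ of the program therefore equals
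$$\min\ \sum_tp_tH(\theta+\pi^t)+k\cdot b\quad\text{subject to}\quad0\le\pi^0\le\dots\le\pi^N,\qquad\pi^t\le\lambda^{-t}k. \tag{D}$$

**Lemma 2:** Let $(\pi,k)$ solve (D), and put $q^t=\lambda^t\pi^t$. For each $i$, the sequence $q_i^0,\dots,q_i^N$ never rises strictly after it has fallen strictly.

**Proof:** By symmetry, take $i=2$. Put $d^t=\theta+\pi^t$ and $\pi^{-1}=0$.

If $H(0,-1)<0$, then $H$ is strictly increasing in its second argument. In that case $\pi_2\equiv0$ and we are done.

Otherwise $H(0,-1)>0$ and $H(0,1)>0$. For every real $a$, the function $H(a,\cdot)$ then has a unique minimizer $\gamma(a)$. It decreases strictly up to $\gamma(a)$ and increases strictly afterwards. By homogeneity, $\gamma(0)=0$ and $\gamma$ is linear on each half-line. Whenever $\pi_2$ rises strictly at a date $l$, it is feasible to lower $\pi_2^l$ slightly. Thus
$$\pi_2^l>\pi_2^{l-1}\ \Longrightarrow\ d_2^l\le\gamma(d_1^l). \tag{5}$$

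Suppose the lemma fails. Let $t$ be the first date after the first strict fall at which $q_2^t>q_2^{t-1}$, and write $n=t-1$. Then $q_2^{t-2}\ge q_2^n$ and $\pi_2^{t-2}>0$. Let $r$ be the last date, not later than $t-2$, at which $\pi_2$ rises strictly. Since $\pi_2^r=\pi_2^{t-2}$, we have
$$r<n<t,\qquad q_2^r\ge q_2^n,\qquad q_2^t>q_2^n. \tag{6}$$

The last inequality gives $\pi_2^n<\pi_2^t$ and $\pi_2^n<k_2\lambda^{-n}$. So it is feasible to raise $\pi_2^n$ slightly, and therefore $d_2^n\ge\gamma(d_1^n)$. With (5), this yields
$$\gamma(d_1^t)\ \ge\ d_2^t\ >\ d_2^n\ \ge\ \gamma(d_1^n). \tag{7}$$
In particular $d_1^t\ne d_1^n$, so $d_1^t>d_1^n$.

The rectangle $Q=\{d:d^n\le d\le d^t\}$ thus has a nonempty interior. It is feasible to replace $d^t$ by any point of $Q$. Hence $d^t$ minimizes $H$ on $Q$. We draw two conclusions from this.

*First, $\pi_1^n=k_1\lambda^{-n}$.* Otherwise $d^n$ could be replaced by any nearby point of $Q$, and by convexity it too would minimize $H$ on $Q$. Then $H$ would be constant on the segment from $d^n$ to $d^t$. That segment would lie on a ray from the origin, and the constant would be zero by homogeneity. Its midpoint, being interior to $Q$, would minimize $H$ globally. So $H$ would be nonnegative everywhere and zero at a nonzero point. This would put the origin on the boundary of $F_\varepsilon$, which was excluded.

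*Second, the segment from $d^r$ to $d^t$ lies weakly below the graph of $\gamma$.* Its endpoints do, by (5). Since $\gamma$ is linear on each half-line, only the case $d_1^r<0<d_1^t$ needs attention. In that case $d_2^t\le0$. For if $d^t$ were strictly positive, multiplying it by a number slightly below one would lower $H$ within $Q$. The segment therefore crosses the vertical axis at a height at most $d_2^t\le0=\gamma(0)$. Each of its two parts then lies weakly below the graph.

Now choose $\beta\in(0,1)$ with $\lambda^{-n}=\beta\lambda^{-r}+(1-\beta)\lambda^{-t}$. Put $\bar\pi=\beta\pi^r+(1-\beta)\pi^t$. The constraints of (D) and the first conclusion give
$$\bar\pi_1\le k_1\lambda^{-n}=\pi_1^n .$$
By (6), $\bar\pi_2>\pi_2^n$.

Move from $\bar\pi$ toward $\pi^t$ until the first coordinate equals $\pi_1^n$. The second coordinate does not decrease. We obtain a point of the segment from $d^r$ to $d^t$ that lies directly and strictly above $d^n$. By (7), it lies strictly above the graph of $\gamma$. This contradicts the second conclusion. //

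To complete the proof of Theorem 1, extend $\pi$ by setting $\pi^t=\pi^N$ for $t>N$. Each sequence $q_i$ still has a single peak, of height at most $k_i$. So its upward steps, starting from zero, sum to at most $k_i$. By Lemma 1,
$$\sum_{t\ge0}\delta\lambda^t\,\theta\cdot z^t\ \le\ \sum_{t\ge0}\delta\lambda^t(\theta+\pi^t)\cdot z^t+k\cdot b\ \le\ \sum_{t\le N}p_tH(\theta+\pi^t)+k\cdot b=P .$$
Consequently
$$\theta\cdot U(f,g)\le P+O(\delta). \tag{8}$$

It remains to turn a solution of (P) into a plan. Below, $o(1)$ refers to $\lambda\to1$ and does not depend on $(f,g)$.

Take an optimal solution of (P), and replace each $x^t$ by its nearest point in $F$. This changes the objective by $O(\varepsilon)$. Define
$$B^t=\lambda^{-t}\sum_{l\ge t}p_l(x^l+s^l),\qquad Y^t=\lambda^{-t}\sum_{l\ge t}p_ls^l .$$
Each coordinate of $B^t$ is at least $-\varepsilon$. Since $\delta\sum_{t\le l}\lambda^{-t}\le\lambda^{-l}$, the budget constraint gives $\delta\sum_tY^t\le b$. Hence some $\tau\in\{1,\dots,N\}$ satisfies
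$$Y_1^\tau+Y_2^\tau\le\frac{b_1+b_2}{\delta N}=o(1).$$

The point $B^\tau-Y^\tau$ belongs to $F$, and its coordinates are at least $-o(1)$. By compactness, it is within $o(1)$ of some $y\in F$ with $y\ge0$. Put $\kappa=\varepsilon+|y-B^\tau|$, so that $\kappa=o(1)$.

Let $\Delta=\ln(1/\lambda)$, and define a plan as follows.

- On $[t\Delta,(t+1)\Delta)$, for $t<\tau$, play $x^t$ and pay each player $i$ the subsidy $s_i^t+\varepsilon$.
- On the last of these intervals, pay each player an additional $\kappa/\delta$.
- From time $\tau\Delta$ on, play $y$ with no subsidy.

For $t<\tau$,
$$W_i(t\Delta)=B_i^t+\lambda^{\tau-t}(y_i-B_i^\tau)+\varepsilon(1-\lambda^{\tau-t})+\lambda^{\tau-1-t}\kappa\ \ge\ 0 .$$
The function $e^{-r}W_i(r)$ is monotone on each step, and $W=y\ge0$ from $\tau\Delta$ on. So the plan is admissible.

Its payoff is within $o(1)$ of $\sum_tp_tx^t$. Its cost for player $i$ is at most
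$$(\Delta/\delta)(b_i+\kappa)+\varepsilon N\Delta=b_i+o(1).$$
Since $b_i>0$, averaging it with weight $o(1)$ on a costless admissible plan brings the costs down to $b$. Thus
$$P\le\max_{w\in S}\theta\cdot w+o(1).$$

By (8), any limit of points of $L_\lambda$, along a sequence $\lambda\to1$, satisfies every linear inequality that holds on $S$. As $S$ is closed and convex, the limit belongs to $S$. Compactness of $F$ completes the proof. //

## 5. Proof of Theorem 2

We keep the notation $\delta=1-\lambda$ and $\Delta=\ln(1/\lambda)$. We begin with two standard facts.

*Rounding.* Given points $x^0,x^1,\ldots$ of $F$, there are action pairs $a^0,a^1,\ldots$ such that the partial sums of $u(a^n)-x^n$ are bounded by a constant depending only on the game.

To see this, write each $x^n$ as a convex combination of the points $u(a)$. At date $n$, choose the pair whose accumulated weight most exceeds the number of its earlier uses. After each choice these excesses are greater than $-1$ and sum to zero, so they stay bounded. By summation by parts, the normalized discounted sums of $u(a^n)$ and of $x^n$ over any block of periods differ by $O(\delta)$.

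*The Nash folk theorem.* Every $y\in F$ with $y\ge0$ is a limit, as $\lambda\to1$, of Nash equilibrium payoffs $y^\lambda$ of the repeated game.

If $y$ is strictly positive, round the constant sequence $y$ and punish deviations by minmaxing. If $F$ contains some strictly positive point, approximate $y$ by such points. If it contains none, then $y=0$, since $y_i>0$ would let us mix $y$ with $u(\bar a^j)$ to get one. In that case every stage game equilibrium also pays $0$.

Fix favorites $\bar a^1$ and $\bar a^2$.

**Lemma 3:** Let $\ell_1,\ell_2\in[0,1)$. Let $(x,s)$ be a plan with payoff $w$ such that, for both players,
$$W_i(t)\ge\ell_i\ \text{ for all }t,\qquad\int_0^\infty s_i<(1-\ell_i)\,b_i .$$
Then the distance from $w$ to $L_\lambda$ tends to zero. If also $u_i(\bar a^j)\le\ell_i$ for both $i$, then so does the distance from $w$ to $L^*_\lambda$.

**Proof:** Choose $T>0$ such that $x=y$ and $s=0$ from time $T$ on. Then $y=W(T)\ge0$. Choose $\eta>0$ so small that, for both $i$,
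$$\int_0^Ts_i+\eta(1+T)<(1-\ell_i-\eta)\,b_i . \tag{9}$$

*The true play.* Let $N=\lceil T/\Delta\rceil$. The play begins with action pairs $a^0,\dots,a^{N-1}$ that round the sequence $x(n\Delta)$. It continues with a Nash equilibrium whose payoff $y^\lambda$ tends to $y$.

Let $G^n$ be the true continuation payoff at date $n\le N$, and let $w(t)=\int_t^\infty e^{t-r}x(r)\,dr$. Uniformly in $n$,
$$G^n=w(n\Delta)+o(1).$$
In particular, the true payoff tends to $w$.

*The hazard rates.* For each $n<N$ and each player $j$, fix an action $\hat a_j^n\ne a_j^n$, which we call his *signal*. Player $i$ will believe that this signal announces the permanent play of his own favorite $\bar a^i$.

Fix $i$, and define backwards from $V^N=y_i^\lambda$:
$$C^n=\delta u_i(a^n)+\lambda V^{n+1},\qquad V^n=\max(\ell_i+\eta,\ C^n),\qquad\sigma^n=V^n-C^n .$$
Let $J^n=\delta u_i(a_i^n,\hat a_j^n)+\lambda$ be his payoff if the signal arrives at date $n$. Since $J^n\to1$ uniformly, we may assume $J^n>\ell_i+\eta$.

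Define $\rho^n\in[0,1)$ by
$$V^n=(1-\rho^n)C^n+\rho^nJ^n ,$$
taking $\rho^n=0$ when $\sigma^n=0$. When $\sigma^n>0$ we have $V^n=\ell_i+\eta$. In either case,
$$-\ln(1-\rho^n)=\ln\Big(1+\frac{\sigma^n}{J^n-\ell_i-\eta}\Big)\le\frac{\sigma^n}{J^n-\ell_i-\eta}. \tag{10}$$

Unrolling the recursion gives
$$V^n=G_i^n+\max\Big(0,\ \max_{n\le l<N}\lambda^{l-n}(\ell_i+\eta-G_i^l)\Big).$$
Now $\ell_i\le W_i(l\Delta)$. Also, $W_i-w_i$ is the present value of nonnegative future subsidies, so
$$0\le\lambda^{l-n}(W_i-w_i)(l\Delta)\le(W_i-w_i)(n\Delta).$$
It follows that $V^n\le W_i(n\Delta)+\eta+o(1)$, uniformly in $n\le N$. Therefore, by (1),
$$\sum_{n<N}\sigma^n=V^0-V^N+\delta\sum_{n<N}\big(V^{n+1}-u_i(a^n)\big)\ \le\ \int_0^Ts_i+\eta(1+T)+o(1).$$
With (9) and (10), this shows that for $\lambda$ near one,
$$\prod_{n<N}(1-\rho^n)\ \ge\ e^{-b_i}=\alpha_i . \tag{11}$$

*The strategies.* Player $j$'s true strategy $f_j$ follows the path and then the equilibrium. It reacts to a first departure from the path, at a date $n<N$, as follows.

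- Suppose the opponent alone departs, and does so by playing his signal $\hat a_i^n$. Then player $j$ plays his part of $\bar a^j$ for as long as the opponent does likewise. After any further departure he minmaxes the opponent forever.
- After any other first departure, he minmaxes the opponent forever.

Let $f_j'$ be the same strategy, except that it minmaxes forever after every departure before $N$.

For $n<N$, define a fictitious strategy $f_j^n$. It follows the path before date $n$ and plays the signal $\hat a_j^n$ at date $n$. If player $i$ has followed the path through date $n$, it then plays $\bar a_j^i$ forever. As soon as player $i$ departs at or before date $n$, it minmaxes him forever.

*The beliefs.* Player $i$ gives probability $\rho^n\prod_{l<n}(1-\rho^l)$ to $f_j^n$. He gives the remaining probability to $f_j'$ for the first assertion of the lemma, and to $f_j$ for the second.

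Against $f_i$, the strategies $f_j'$ and $f_j$ induce the same play. So (11) gives grains of the play in the first case. In the second case it gives grains of the strategies.

*Optimality.* If the path is followed through date $N-1$, player $i$ is certain that he faces the equilibrium strategy. Following $f_i$ is then optimal and yields $V^N$. If he follows the path and receives the signal, $f_i$ yields his highest payoff from then on. By backward induction, $f_i$ yields the subjective value $V^n\ge\ell_i+\eta$ at each date $n<N$ on the path.

Suppose instead that he departs at such a date. He gets at most 1 in that period. Afterwards he is minmaxed, unless he faces $f_j$ and has played his own signal. That possibility arises only for the second assertion. He can then collect $u_i(\bar a^j)\le\ell_i$ for some time and deviate once before being minmaxed. This continuation is worth at most $\ell_i+\delta$.

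So a departure yields at most $\ell_i+2\delta$, which is less than $V^n$ for $\lambda$ near one. Hence $f_i$ is a best response to his belief. //

We now complete the proof of Theorem 2. The set of points whose distance to $L_\lambda$ tends to zero is closed, and the same holds for $L_\lambda^*$. By averaging with a costless plan, every $w\in S$ is a limit of payoffs of admissible plans with both costs strictly below the budgets. Lemma 3 with $\ell_1=\ell_2=0$ gives (a) and (b).

For (c), put $\ell_i=\max(0,u_i(\bar a^j))$. If some $\ell_i$ equals 1, then $(1,1)\in F$. This is then the only efficient point of $S$, and it is a Nash equilibrium payoff. So assume $\ell_1,\ell_2<1$.

Take plans as above whose payoffs tend to the efficient point $w$. Replace each value of $x$ by an efficient point of $F$ that weakly dominates it. The plans remain admissible and their costs do not change. Their payoffs lie in $S$ and weakly dominate the old payoffs, so they still tend to $w$.

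Every efficient point of $F$ gives player $i$ at least $u_i(\bar a^j)$, since otherwise $u(\bar a^j)$ would dominate it. Hence, when $\ell_i>0$, we can set $s_i=0$ and still have $W_i\ge\ell_i$. The second assertion of Lemma 3 now applies. //

## 6. Remarks

### 6.1 Can the Two Kinds of Grain Give Different Payoffs?

They can, so Theorem 2(b) does not hold for all games. Suppose that $u_1=u_2$, with $v_1=v_2=0$, highest payoff 1 and lowest payoff $m<0$. Let $\alpha_1=\alpha_2=\alpha>1/2$.

By Corollary 1, the lowest common payoff in $S$ is $m(1-\alpha^{1/|m|})$. For $\alpha$ near one, this is approximately $-(1-\alpha)$. Grains of the strategies permit much less.

**Proposition:** In such a game, for every $\lambda$, every common payoff $w$ in $L_\lambda^*$ satisfies
$$w\ \ge\ m\,(1-\alpha)^2/\alpha^2 .$$

**Proof:** Write $w=U(f,g)$, $w'=U(f,\hat g)$ and $w''=U(\hat f,g)$. Exchanging the players if necessary, assume $w'\ge w''$. Player one can guarantee zero, so
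$$\alpha w+(1-\alpha)w'\ge0 .$$
Player two does not gain by playing $\hat g$, so
$$\alpha w+(1-\alpha)w''\ge\alpha w'+(1-\alpha)m .$$
Hence $\alpha w\ge(2\alpha-1)w'+(1-\alpha)m$. Substituting $w'\ge-\alpha w/(1-\alpha)$ gives $\alpha^2w\ge(1-\alpha)^2m$. //

In words, when interests coincide, whatever one player hopes the other will do is something the other would like to do. A grain of the true strategy tells him that it would probably work.

### 6.2 How Does the Limit Depend on the Grains?

As both grains tend to one, Corollary 1 shows that $S$ shrinks to the feasible and individually rational set. As both tend to zero, $S$ tends to all of $F$. Indeed, any feasible payoff can be played for a long finite time at finite cost and followed by a stage game equilibrium.

For any grains below one, $S$ is strictly larger than the folk theorem set, provided $F$ has a point that is not individually rational. To see this, join that point to a stage game equilibrium payoff. Play it briefly, and then play the first individually rational point on the segment.

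### 6.3 Do the Beliefs Depend on the Discount Factor?

They do, just as the strategies do in the usual folk theorem. Only the grains are held fixed. The beliefs in Lemma 3 are finite mixtures, and the play is exactly that of a Nash equilibrium after about $T/(1-\lambda)$ periods. Learning is thus complete, but it takes a fixed fraction of the players' effective horizon. Patience can have a different effect when the prior is held fixed, as in the population model of Fudenberg and He (2026).

### 6.4 Extensions

Lemma 2 is a planar argument, and it uses the common discount factor. We do not know whether the analogue of Theorem 1 holds for three players or for unequal patience. The full limit of $L_\lambda^*$ when favorites are not opposed also remains open.
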